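\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{MR}{Main Result}

\newcommand{\E}{\mathsf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Second-Order Cost of Rayleigh Fading in Integrated Sensing and Edge AI}
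\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{integrated sensing and edge AI} (ISEA), a server classifies an object from the features of $K$ sensors that share a wireless channel. For Gaussian-mixture features, Chen, Letaief, and Huang found that a surrogate of the sensing uncertainty decays exponentially in $K$, and that \emph{over-the-air computation} (AirComp) multiplies the exponent by a loss factor. We study the uncertainty itself, minimized over all sensor encoders, linear or not, under a per-sensor energy constraint and with known views and channels. The views are i.i.d.\ and bounded, the channels are i.i.d.\ Rayleigh, and the server has $N$ antennas. The number $T$ of slots is fixed and is at least half the dimension spanned by the class differences. For fixed $N$ and a unique closest pair of classes, we prove that the minimum uncertainty satisfies
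\[
\log H^\star=-\Gamma/8+(c+o(1))K^{1/(r+1)},\qquad r=\min\{N,T\},
\]
almost surely. Here $\Gamma$ is the total discrimination gain of that pair, and $c>0$ is given by a one-sensor variational problem. Thus fading leaves the exponent intact, and its exact cost appears in a sublinear term. The order of this term is the same for tied pairs if $N-1$ further slots are available. If $N$ grows at least in proportion to $K$, the cost is only a constant factor in the uncertainty. Last, for two classes and fixed $N$, affine encoders have a strictly larger constant $c$, and the optimum is attained with a soft limiter at the deeply faded sensors.
\end{abstract}

\section{Introduction}
Distributed sensing and edge inference are expected to operate together in \emph{sixth-generation} (6G) networks. In the resulting ISEA systems, each sensor extracts features from its own view of an object, and a server fuses them to identify the object. Additional views improve the decision, but uploading them one after another makes the latency grow with the number of sensors. AirComp avoids this growth by letting the channel add simultaneous transmissions. A basic question is how much of the gain from additional views survives such an air interface.

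Chen, Letaief, and Huang~\cite{CLH} addressed this question for a Gaussian-mixture model of multi-view features. They measured performance by the sensing uncertainty $H$, the conditional entropy of the class. For average pooling with channel-inverting AirComp, their main result reads
\begin{equation}\label{eq:source}
H_{\mathsf s}\approx(L-1)\exp(-\kappa\,\xi A_{\mathsf{loss}}K),\qquad K\gg1 .
\end{equation}
Here $H_{\mathsf s}$ is a surrogate for $H$, $L$ is the number of classes, $\xi$ is an average class separation, and $A_{\mathsf{loss}}<1$ accounts for the channel. The parameter $\kappa$ is $1/2$ in their lower bound on $H$. In their upper bound, which also carries an additive constant, it is smaller by a factor that grows with the feature dimension. Hence~\eqref{eq:source} does not determine the exponent of $H$, and it concerns one transceiver. Later ISEA studies treat short-packet uploading~\cite{Wang}, the use of prior information~\cite{Prior}, and precoders that maximize the discrimination gain~\cite{Xu}.

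Two other lines of work are close to ours. In distributed detection, superposing types or log-likelihood ratios attains the centralized error exponent over equal-gain channels~\cite{LiuSayeed}. Exponents of such schemes under fading were derived in~\cite{Mergen,Cohen}. Amplify-and-forward with several receive antennas was studied in~\cite{Banavar}, and the design of local mappings in~\cite{LiEvansDey}. These analyses are of first order in $K$. In the AirComp literature, the linear power control that minimizes the mean squared error inverts the strong channels and uses full power on the weak ones~\cite{LiuZang,Cao}. With one antenna and Rayleigh fading, its error per sensor is $O(K^{-1/2})$~\cite{LiuZang}. Multi-slot transmission was used against fading in~\cite{Tang}. To our knowledge, the second-order term of the uncertainty or of the error probability has not been determined, and no converse at that order is known for arbitrary encoders. This leaves three questions.
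\begin{enumerate}
\item \textbf{(Optimal Exponent)} \emph{What is the best exponent of the sensing uncertainty, and is a loss factor unavoidable?}
\item \textbf{(Cost of Fading)} \emph{How far must the best transceiver stay from a server that sees every feature?}
\item \textbf{(Optimality of Linear Encoding)} \emph{Can nonlinear encoding at the sensors reduce this gap?}
\end{enumerate}

We keep the feature model, channel model, and metric of~\cite{CLH}. The observation matrices are i.i.d.\ and bounded, and every pair of classes has a positive mean discrimination gain. The sensors may use any encoders that meet the energy constraint, and all views and channels are known. We use a fixed number $T\ge\lceil d/2\rceil$ of slots, where $d$ is the dimension spanned by the class differences. The transmission length in~\cite{CLH} satisfies this condition. Our findings are as follows.
\begin{itemize}
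\item \textbf{Exact Second-Order Law}: For a fixed number $N$ of antennas, the optimal exponent equals the centralized one, so no loss factor is necessary. If the closest pair of classes is unique, fading adds exactly $(c+o(1))K^{1/(r+1)}$ to $\log H$, where $r=\min\{N,T\}$. If $T\ge N+\lceil d/2\rceil-1$, this order holds for every class geometry. The main step is a converse that covers all encoders (Main Result~\ref{MR:fixed}).
\item \textbf{Large Arrays}: If $N$ grows at least in proportion to $K$, the minimum uncertainty is within a constant factor of the centralized uncertainty (Main Result~\ref{MR:large}).
\item \textbf{Affine versus Nonlinear Encoding}: For two classes and fixed $N$, we find the second-order constant of affine encoders in closed form and show that it is strictly suboptimal (Main Result~\ref{MR:affine}).
\end{itemize}

Section~\ref{sec:model} sets up the models. Section~\ref{sec:noiseless} records the noiseless benchmark, and Section~\ref{sec:fading} treats fading. Section~\ref{sec:affine} compares affine and nonlinear encoders. The longer proofs are in the Appendix.

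\section{System, Models, and Metrics}\label{sec:model}
Logarithms are natural. For complex matrices, $\|\cdot\|$ is the Frobenius norm and $\langle\mathbf U,\mathbf V\rangle=\Re\,\mathsf{Tr}(\mathbf U^H\mathbf V)$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants never depend on $K$ or on the encoders.

\subsection{Multi-View Sensing Model}
The class $\ell$ is uniform on $\{1,\dots,L\}$, with $L\ge2$ and centroids $\bmu_\ell\in\mathbb R^M$. Sensor $k$ observes
\begin{equation}
\bff_k=\bP_k\bmu_\ell+\mathbf w_k ,
\end{equation}
where the $\mathbf w_k\sim\mathcal N(\mathbf 0,\bC)$ are independent and $\bC\succ0$. The observation matrices $\bP_k\in\mathbb R^{M\times M}$ are i.i.d.\ and take values in a compact set. Given an observation matrix $\bP$, let $p_\ell$ be the density of $\mathcal N(\bP\bmu_\ell,\bC)$ and let $\bar p=\frac1L\sum_\ell p_\ell$. A further subscript $k$ means that $\bP=\bP_k$. Put
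\[
d=\dim\mathrm{span}\{\bmu_\ell-\bmu_{\ell'}\}\le\min\{M,L-1\},\qquad m=\lceil d/2\rceil .
\]

\subsection{Multi-Access Model}
Each sensor has one antenna and sends $\bx_k\in\mathbb C^T$ over $T$ slots. The server has $N$ antennas and receives
\begin{equation}
\bY=\sum_{k=1}^K\bh_k\bx_k^\top+\mathbf Z\in\mathbb C^{N\times T}.
\end{equation}
The entries of the $\bh_k$ and of $\mathbf Z$ are i.i.d.\ $\mathcal{CN}(0,1)$, independent of the sensing variables. The \emph{state} $\{(\bP_k,\bh_k)\}_{k\le K}$ is known to the server and to all sensors. For a given state, a \emph{scheme} is any collection of measurable encoders $\bx_k=\bx_k(\bff_k)$ such that
\begin{equation}\label{eq:energy}
\int\|\bx_k(\bff)\|^2\,\bar p_k(\bff)\,\mathrm d\bff\le\En\triangleq T\gamma\qquad\text{for all }k,
\end{equation}
where $\gamma>0$ is the transmit \emph{signal-to-noise ratio} (SNR). The AirComp and analog orthogonal access of~\cite{CLH} are schemes with $T=M$. Throughout, $T\ge m$ and $\gamma$ are fixed. Except in Main Result~\ref{MR:large}, $N$ is fixed too, and we set
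\[
r=\min\{N,T\},\qquad n=K^{1/(r+1)} .
\]

\subsection{End-to-End Performance Metric}
\subsubsection{Sensing Uncertainty}
For a given state and scheme, $H$ is the conditional entropy of the class given $\bY$. Let $H^\star$ be its infimum over all schemes. Let $H^\circ$ be the \emph{centralized} uncertainty, the conditional entropy given $(\bff_1,\dots,\bff_K)$. Then $H^\circ\le H^\star$, and both are functions of the state. Statements that hold \emph{almost surely} (a.s.) or in probability refer to the state as $K\to\infty$.

\subsubsection{Discrimination Gain}
For an unordered pair $\pi=\{\ell,\ell'\}$ of distinct classes, define
\[
G_\pi(\bP)=(\bmu_\ell-\bmu_{\ell'})^\top\bP^\top\bC^{-1}\bP(\bmu_\ell-\bmu_{\ell'}),\qquad
\bar G_\pi=\E\,G_\pi(\bP_1),\qquad \Gamma_\pi=\sum_{k=1}^KG_\pi(\bP_k).
\]
We assume that $\bar G_\pi>0$ for all $\pi$. Let $\Gamma=\min_\pi\Gamma_\pi$, and let $\pi_K$ attain the minimum. When one pair is under discussion, we label it $\{1,2\}$, write $\E_1,\E_2$ for the two class-conditional expectations, and put $\Lambda=\log(p_1/p_2)$ and $G=G_\pi(\bP)$. Under the two classes, $\Lambda\sim\mathcal N(\pm G/2,G)$.

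\section{Aggregation Gain without Channel Distortion}\label{sec:noiseless}
The facts in this section are standard in substance; see~\cite{Alvarado} for sharp high-SNR asymptotics of the conditional entropy of scalar constellations. We prove them in the form needed later.

\subsection{Pairwise Bounds on Sensing Uncertainty}
Consider any observation with class-conditional densities $g_1,\dots,g_L$. For $\pi=\{1,2\}$, define $\Omega_\pi=\int\min\{g_1,g_2\}$ and $B_\pi=\int\sqrt{g_1g_2}$. By the Cauchy--Schwarz inequality, every real statistic $W$ satisfies
\begin{equation}\label{eq:CS}
B_\pi\le\sqrt{\E_1e^{-W}\,\E_2e^{W}} .
\end{equation}

\begin{Lemma}[Pairwise Bounds]\label{lem:pair}
The uncertainty given the observation satisfies
\[
\frac{\log2}{L}\max_\pi\Omega_\pi\le H\le\sum_\pi B_\pi .
\]
If the $g_\ell$ are Gaussian with a common nonsingular covariance, and $D$ is the least squared Mahalanobis distance between their means, then $H\asymp(1+D)^{-1/2}e^{-D/8}$. The constants depend only on $L$.
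\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:pair}.
\end{proof}

\subsection{Aggregation Gain}
The stacked features have squared Mahalanobis distances $\Gamma_\pi$, and their average $\frac1K\sum_k\bff_k$ has squared distances $KG_\pi(\frac1K\sum_k\bP_k)$. Lemma~\ref{lem:pair} and the law of large numbers give the following.

\begin{Proposition}[Noiseless Benchmark]\label{prop:bench}
We have $H^\circ\asymp(1+\Gamma)^{-1/2}e^{-\Gamma/8}$, so that $-\frac1K\log H^\circ\to\frac18\min_\pi\bar G_\pi$ a.s. The exponent of noiseless average pooling is $\frac18\min_\pi G_\pi(\E\bP_1)$.
\end{Proposition}

Since $G_\pi$ is convex, the second exponent is at most the first. The pooled feature delivered by either access mode of~\cite{CLH} is the average plus independent noise, so it can do no better than the second exponent.

\section{Aggregation Gain with Channel Distortion}\label{sec:fading}
With many sensors, some channels are too weak to be inverted. We first quantify the loss of one such sensor. We then give a scheme and a converse, both expressed through this loss.

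\subsection{Fading Loss of a Single Sensor}
For $\pi=\{1,2\}$ and $u\ge0$, define
\begin{equation}\label{eq:F}
F_\pi(\bP,u)=\frac{G}{8}+\inf\left\{\frac12\log\left(\E_1e^{-\psi}\,\E_2e^{\psi}\right):\ \int\psi^2\,\bar p\le u\right\},
\end{equation}
where $\psi$ ranges over real measurable functions of one feature vector. This is the part of $G/8$ that a sensor loses when its contribution to a test statistic has mean square at most $u$. Let $U<\infty$ be the supremum of $\int(\Lambda/2)^2\bar p$ over all pairs and all $\bP$ in the compact set.

\begin{Lemma}[Loss Function]\label{lem:F}
The function $F_\pi$ is Borel, is nonincreasing in $u$, and vanishes for $u\ge U$. It satisfies $(G/8-\sqrt{Lu})_+\le F_\pi\le G/8$. The infimum in~\eqref{eq:F} is unchanged if one also requires $|\psi|\le|\Lambda|/2+\sqrt{LU}$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:F}.
\end{proof}

Call $\Phi(\bP,u)\ge0$ a \emph{loss function} if it is Borel, bounded, nonincreasing in $u$, and zero for $u\ge U$. For such a function, put
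\begin{equation}\label{eq:c}
J(\Phi)=\int_0^\infty\E\,\Phi(\bP_1,u)\,\frac{u^{r-1}}{(r-1)!}\,\mathrm du,\qquad
c(\Phi)=(r+1)\left(\frac{J(\Phi)}{(4\En)^r}\right)^{\frac1{r+1}} .
\end{equation}
The second-order constant of the pair $\pi$ is $c_\pi=c(F_\pi)$. By Lemma~\ref{lem:F}, $0<c_\pi<\infty$.

\subsection{Diagonal Aggregation}\label{sec:scheme}
The scheme below combines three known ideas: superposition of log-likelihood ratios~\cite{LiuSayeed,Cohen}, separate treatment of strong and weak channels~\cite{LiuZang,Cao}, and delay diversity~\cite{Seshadri}. It is tuned to a pair $\pi=\{1,2\}$ and uses the scale $\lambda=4c_\pi n/(r+1)$.

\subsubsection{Local Statistics}
Extend $\bdel_1=\bmu_1-\bmu_2$ to a basis $\bdel_1,\dots,\bdel_d$ of the span of the class differences. Sensor $k$ computes $\bt_k\in\mathbb R^d$ with entries
\[
t_{k,j}=\tfrac12\,\bdel_j^\top\bP_k^\top\bC^{-1}\left(\bff_k-\tfrac12\bP_k(\bmu_1+\bmu_2)\right).
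\]
Then $t_{k,1}=\Lambda_k/2$. For every pair $\pi'$ there is a fixed vector $\bal_{\pi'}$ such that half the local log-likelihood ratio of $\pi'$ equals $\bal_{\pi'}^\top\bt_k$ plus a constant. Choose $C_0>0$ such that $\int\|\bt_k\|^2\bar p_k\le C_0\En$ for all $\bP_k$. We pack $\bt_k$ isometrically into $\mathbb C^m$, with $t_{k,1}$ as the real part of the first entry.

\subsubsection{Receiver}
The server adds the entries along each of $m$ diagonals of $\bY$:
\[
s_j=\sqrt\lambda\sum_{i=1}^{\min\{N,\,T-j+1\}}Y_{i,\,i+j-1},\qquad j=1,\dots,m .
\]
Thus $\mathbf s=\sqrt\lambda\sum_k\bA_k\bx_k+\text{noise}$. Here $\bA_k\in\mathbb C^{m\times T}$ has entries $(\bA_k)_{j,t}=h_{k,t-j+1}$, with $h_{k,i}=0$ unless $1\le i\le N$. Its first row is $\ba_k^\top=(h_{k,1},\dots,h_{k,r},0,\dots,0)$, and no row has a larger norm. Let $\sigma_k$ be the $m$-th singular value of $\bA_k$.

\subsubsection{Transmitters}
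Call sensor $k$ \emph{strong} if $\lambda\sigma_k^2\ge C_0$, and \emph{weak} otherwise. It sends
\begin{equation}\label{eq:tx}
\bx_k=\begin{cases}\lambda^{-1/2}\bA_k^\dagger\bt_k,&\text{if strong},\\[2pt]
\lambda^{-1/2}\,\psi_k(\bff_k)\,\ba_k^*/\|\ba_k\|^2,&\text{if weak}.\end{cases}
\end{equation}
Here $\bA_k^\dagger$ is the pseudo-inverse. The function $\psi_k$ comes within $1/K$ of the infimum in~\eqref{eq:F} for $u=u_k\triangleq\En\lambda\|\ba_k\|^2$, and obeys the pointwise bound in Lemma~\ref{lem:F}. Both cases satisfy~\eqref{eq:energy}. Once $\pi$ is chosen, each sensor needs only its own view and channel.

\begin{Proposition}[Achievability]\label{prop:ach}
For each pair $\pi$, the scheme~\eqref{eq:tx} a.s.\ satisfies
\[
H\le\exp\left(-\frac{\Gamma_\pi}8+(c_\pi+o(1))n\right)+\sum_{\pi'\ne\pi}\exp\left(-\frac{\Gamma_{\pi'}}8+e_K\right),
\]
where $e_K=o(K)$. If $T\ge N+m-1$, then $e_K=O(n)$.
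\end{Proposition}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

\subsection{Converse for Arbitrary Encoders}
Under nonlinear encoding, $\bY$ is not Gaussian and the best test need not be linear. We use a change of measure, as in classical lower bounds on error probability~\cite{SGB}. Two difficulties arise. First, the usual correction of order $\sqrt K$ from Chebyshev's inequality is at least as large as the term we seek. Second, \eqref{eq:energy} permits rare symbols of very large amplitude. The next two lemmas deal with these difficulties in turn.

\begin{Lemma}[Small-Ball Bound]\label{lem:ball}
Let $\bu_1,\dots,\bu_K\in\mathbb R^\nu$ be independent, with zero means and $\E e^{\|\bu_k\|}\le R$. For all $K\ge K_0(\nu,R)$,
\[
\Pr\left(\Big\|\sum_k\bu_k\Big\|\le\log^5K\right)\ge K^{-\nu}.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:ball}.
\end{proof}

No lower bound on the covariances is assumed, which matters because the encoders are arbitrary. For $\varepsilon\in(0,1)$, define the loss function $F_\pi^\varepsilon(\bP,u)=(F_\pi(\bP,u+\varepsilon)-\varepsilon)_+$.

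\begin{Lemma}[Change of Measure at One Sensor]\label{lem:tilt}
For each $\varepsilon\in(0,1)$ there are $\eta\in(0,1/4]$ and $R<\infty$ with the following property. Take any $\bP$ in the compact set, $s\in[0,1]$, and $u\ge0$. Let $\cS$ be a measurable set with $\int_{\cS}\bar p\le\eta$. Let $\psi$ satisfy $\int\psi^2\bar p\le u$, and $|\psi|\le\sqrt{u/\eta}$ outside $\cS$. Then there are probability densities $q_1,q_2$ with
\begin{equation}\label{eq:adm}
q_1=q_2\ \text{on }\cS,\qquad\int q_i^2/p_i\le R\quad(i=1,2),
\end{equation}
such that
\begin{equation}\label{eq:tilt}
s\KL(q_1\|p_1)+(1-s)\KL(q_2\|p_2)+\frac12\int_{\cS^c}\psi\,(q_1-q_2)
\le\frac{s(1-s)G}2-\mathbf 1\{|s-\tfrac12|\le\eta\}\,F_\pi^\varepsilon(\bP,u).
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:tilt}.
\end{proof}

A minimax argument will reduce every scheme to a linear functional $\bTh\in\mathbb C^{N\times T}$ of the received block. Since $\bTh$ may depend on the whole state, we need an estimate that is uniform in $\bTh$.

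\begin{Lemma}[Noise--Fading Tradeoff]\label{lem:unif}
For a loss function $\Phi$, let
\[
\Psi_K(\Phi)=\inf_{\bTh\in\mathbb C^{N\times T}}\left\{\frac{\|\bTh\|^2}4+\sum_{k=1}^K\Phi\left(\bP_k,\En\|\bTh^H\bh_k\|^2\right)\right\}.
\]
Then $\liminf_K\Psi_K(\Phi)/n\ge c(\Phi)$ a.s.
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:unif}.
\end{proof}

\begin{Proposition}[Converse]\label{prop:conv}
Almost surely, for every pair $\pi$ and uniformly over all schemes,
\[
\log\Omega_\pi\ge-\frac{\Gamma_\pi}8+(c_\pi-o(1))n,
\]
where $\Omega_\pi$ is computed from the class-conditional densities of $\bY$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{ap:conv}.
\end{proof}

\subsection{Aggregation Gain}
\subsubsection{Fixed Array}
The two propositions combine into the central result.

\begin{MR}[Optimal View-and-Channel Aggregation Gain]\label{MR:fixed}
In the model of Section~\ref{sec:model}, fix $N$ and $T\ge m$, and let $r=\min\{N,T\}$. Then $-\frac1K\log H^\star\to\frac18\min_\pi\bar G_\pi$ a.s. Moreover:
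\begin{enumerate}
\item[(a)] If $\bar G_\pi$ is minimized by a unique pair, then a.s.
\begin{equation}\label{eq:main}
\boxed{\ \log H^\star=-\frac\Gamma8+\big(c_{\pi_K}+o(1)\big)K^{\frac1{r+1}}\ }
\end{equation}
with the constant given by~\eqref{eq:F} and~\eqref{eq:c}. In this case $\pi_K$ is eventually that pair.
\item[(b)] If $T\ge N+m-1$, then for any class geometry, a.s.\ for all large $K$,
\[
\log H^\star+\Gamma/8\asymp K^{1/(N+1)}.
\]
\item[(c)] Suppose that $T\ge N+m-1$ and $N\ge2$, and that no two distinct pairs have $G_\pi(\bP_1)=G_{\pi'}(\bP_1)$ a.s. Then~\eqref{eq:main} holds with $o(1)$ understood in probability, even if several $\bar G_\pi$ are tied.
\end{enumerate}
\end{MR}
\begin{proof}
Lemma~\ref{lem:pair} and Proposition~\ref{prop:conv} give $\log H^\star\ge-\Gamma/8+(c_{\pi_K}-o(1))n$ in all cases. For the upper bound, use the scheme tuned to $\pi_K$. There are finitely many pairs, so Proposition~\ref{prop:ach} holds for all of them at once. Its bound with $e_K=o(K)$ gives the exponent, and its bound with $e_K=O(n)$ gives (b).

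In (a), $\Gamma_{\pi'}-\Gamma$ grows linearly in $K$ for every other pair $\pi'$. The sum in Proposition~\ref{prop:ach} is therefore negligible. In (c), each difference $\Gamma_\pi-\Gamma_{\pi'}$ is a sum of bounded i.i.d.\ terms that are not a.s.\ zero, and $n\le K^{1/3}$. By the law of large numbers or the central limit theorem, $|\Gamma_\pi-\Gamma_{\pi'}|/n\to\infty$ in probability. The sum is again negligible.
\end{proof}

\begin{Remark}[Cost of Fading]
\emph{By Proposition~\ref{prop:bench}, \eqref{eq:main} says that $\log(H^\star/H^\circ)\sim c_{\pi_K}K^{1/(r+1)}$. The order comes from balancing a noise cost of order $\lambda$ against the loss of about $K\lambda^{-r}$ deeply faded sensors. The SNR enters only through the factor $\gamma^{-r/(r+1)}$ in the constant. Main Result~\ref{MR:fixed} also holds for the minimum classification error probability, which lies between $\max_\pi\Omega_\pi/L$ and $\sum_\pi B_\pi$.}
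\end{Remark}

\begin{Example}[Random Subspace Views]
\emph{As in the synthetic experiments of~\cite{CLH}, let $\bC$ be a multiple of the identity and let $\bP_k$ be a uniformly random orthogonal projection of rank $\rho$. Then $\E\bP_1=(\rho/M)\mathbf I$ and $\bar G_\pi=(M/\rho)\,G_\pi(\E\bP_1)$. The optimal exponent over the fading channel is thus $M/\rho$ times the exponent of noiseless average pooling. For $M=T=100$, $L=20$, and $N=12$, part (b) applies, and the second-order term has order $K^{1/13}$.}
\end{Example}

\subsubsection{Growing Array}
The analysis in~\cite{CLH} also considers arrays of size proportional to $K$. In that regime the sublinear term disappears.

\begin{MR}[Bounded Cost for Large Arrays]\label{MR:large}
Fix $T\ge m$ and $\omega>0$, and let $N\ge\omega K$. There is a constant $C_1$ such that a.s., for all large $K$,
\[
\boxed{\ H^\circ\le H^\star\le C_1H^\circ,\qquad\text{and hence}\qquad H^\star\asymp K^{-1/2}e^{-\Gamma/8}.\ }
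\]
The upper bound is attained with affine encoders and one receive beamformer.
\end{MR}
\begin{proof}
See Appendix~\ref{ap:large}.
\end{proof}

\section{Affine or Nonlinear Encoding?}\label{sec:affine}
With Gaussian features and Gaussian noise, one might expect affine encoders to be optimal. For two classes, we show that they attain the right order but not the right constant. In this section $L=2$, and we drop the subscript $\pi$.

\subsection{Optimal Encoder of a Weak Sensor}
Let $u_0=\int(\Lambda/2)^2\bar p=G(G+4)/16$. For $\beta>0$, let $\psi_\beta$ be the function of $\Lambda$ defined by
\begin{equation}\label{eq:limiter}
\sinh(\Lambda/2-\psi_\beta)=\beta\,\psi_\beta\cosh(\Lambda/2).
\end{equation}

\begin{Lemma}[Soft Limiter]\label{lem:limiter}
Let $G>0$ and $0<u<u_0$. There is $\beta>0$ with $\int\psi_\beta^2\,\bar p=u$. The function $\psi_\beta$ satisfies $|\psi_\beta|\le1/\beta$ and is the unique minimizer in~\eqref{eq:F}, up to null sets.
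\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:affine}.
\end{proof}

For two classes, $F$ and $c$ are therefore given by ordinary integrals involving the root of~\eqref{eq:limiter}.

\subsection{Performance of Affine Encoders}
Let $H^{\mathsf{aff}}$ be the infimum of $H$ over schemes whose encoders are affine in the features.

\begin{MR}[Gain from Nonlinear Encoding]\label{MR:affine}
Let $L=2$, and fix $N,T\ge1$. With $G=G(\bP_1)$, put
\[
J^{\mathsf{aff}}=\frac{\E\left[G^{r+1}(G+4)^r\right]}{8\cdot16^r\,(2r+1)\,(r+1)!},\qquad
c^{\mathsf{aff}}=(r+1)\left(\frac{J^{\mathsf{aff}}}{(4\En)^r}\right)^{\frac1{r+1}}.
\]
Then a.s.
\[
\boxed{\ \log H^{\mathsf{aff}}=-\frac\Gamma8+\big(c^{\mathsf{aff}}+o(1)\big)K^{\frac1{r+1}},\qquad c^{\mathsf{aff}}>c(F).\ }
\]
In particular, $H^{\mathsf{aff}}/H^\star\to\infty$ a.s.
\end{MR}
\begin{proof}
See Appendix~\ref{ap:affine}.
\end{proof}

\section{Conclusion}
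For the ISEA model of~\cite{CLH} with $T\ge\lceil d/2\rceil$ slots, the best scheme loses nothing in the exponent of the sensing uncertainty. With a fixed array and a unique closest pair of classes, fading costs $(c+o(1))K^{1/(\min\{N,T\}+1)}$ in the logarithm of the uncertainty, and no encoder can do better. With an array proportional to $K$, it costs a constant factor.

Several cases remain open. For tied pairs we have obtained the order only when $T\ge N+m-1$, and the constant only under the conditions of Main Result~\ref{MR:fixed}(c). Arrays that grow more slowly than $K$ are not covered. All results assume known channels and are asymptotic, and we have not tested them on small networks or on learned features.

\appendix
\subsection{Proof of Lemma~\ref{lem:pair}}\label{ap:pair}
We have
\[
H=\frac1L\sum_\ell\int g_\ell\log\Big(1+\sum_{\ell'\ne\ell}\frac{g_{\ell'}}{g_\ell}\Big).
\]
At each point, the term of the smaller density in a given pair is at least that density times $\log2$. This gives the lower bound. Next, $1+\sum_ia_i\le\prod_i(1+a_i)$ for $a_i\ge0$, so
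\begin{equation}\label{eq:union}
H\le\frac1L\sum_\ell\sum_{\ell'\ne\ell}\int g_\ell\log(1+g_{\ell'}/g_\ell).
\end{equation}
The upper bound follows from $\log(1+x)\le\sqrt x$ and $L\ge2$.

For a Gaussian pair at squared distance $D'>0$, the log-likelihood ratio is $\mathcal N(D'/2,D')$. The integral in~\eqref{eq:union} equals
\[
\frac{e^{-D'/8}}{\sqrt{2\pi D'}}\int_{\mathbb R}\log(1+e^{-x})\,e^{x/2}e^{-x^2/(2D')}\,\mathrm dx=O\big(D'^{-1/2}e^{-D'/8}\big),
\]
because $\log(1+e^{-x})e^{x/2}$ is integrable. For $D\le1$, use $H\le\log L$ instead. For the closest pair, $\Omega_\pi=2\Pr(\mathcal N(0,1)>\sqrt D/2)\asymp(1+D)^{-1/2}e^{-D/8}$. This proves the Gaussian estimate.

\subsection{Proof of Lemma~\ref{lem:F}}\label{ap:F}
Write $Z_1=\E_1e^{-\psi}$ and $Z_2=\E_2e^\psi$. By~\eqref{eq:CS}, $\sqrt{Z_1Z_2}\ge\int\sqrt{p_1p_2}=e^{-G/8}$, with equality for $\psi=\Lambda/2$. Hence $F_\pi\ge0$, and $F_\pi=0$ for $u\ge U$. The choice $\psi=0$ gives $F_\pi\le G/8$, and monotonicity is clear. Since $p_i\le L\bar p$, Jensen's inequality gives
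\begin{equation}\label{eq:jensen}
Z_i\ge\exp(-\E_i|\psi|)\ge e^{-\sqrt{Lu}}
\end{equation}
for every feasible $\psi$. This is the remaining lower bound.

By clipping and dominated convergence, bounded $\psi$ suffice in~\eqref{eq:F}. For a fixed bounded $\psi$ that is not a.e.\ zero, the objective at $\psi\min\{1,(u/\int\psi^2\bar p)^{1/2}\}$ is continuous in $(\bP,u)$. So $F_\pi$ is an infimum of continuous functions, and is Borel.

For the last claim, take $\psi=\Lambda/2$ if $u\ge U$. Otherwise, it suffices to consider feasible $\psi$ with $Z_1Z_2\le1$. By~\eqref{eq:jensen}, $\tau=\frac12\log(Z_2/Z_1)$ satisfies $|\tau|\le\sqrt{LU}$. Also
\[
2\sqrt{Z_1Z_2}=\int\left(e^{\tau-\psi}p_1+e^{\psi-\tau}p_2\right).
\]
At each point, the integrand is convex in $\psi$ and is least at $\tau+\Lambda/2$. Project $\psi$ pointwise onto the interval between $0$ and $\tau+\Lambda/2$. This increases neither $|\psi|$ nor the integral. By the arithmetic--geometric mean inequality, it does not increase $Z_1Z_2$ either.

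\subsection{Proof of Proposition~\ref{prop:ach}}\label{ap:ach}
By Lemma~\ref{lem:pair}, it suffices to bound $B_{\pi'}$ for every pair $\pi'$.

\subsubsection{The tuned pair}
Apply~\eqref{eq:CS} with $W=\Re s_1$. A strong sensor contributes $\Lambda_k/2$ to $W$, and a weak sensor contributes $\psi_k$. The noise in $W$ is $\mathcal N(0,r\lambda/2)$. By independence and $F_\pi\ge0$,
\[
\log B_\pi\le-\frac{\Gamma_\pi}8+\frac{r\lambda}4+\sum_kF_\pi(\bP_k,u_k)+1 .
\]
The variable $\|\ba_k\|^2$ is independent of $\bP_k$ and has density $x^{r-1}e^{-x}/(r-1)!$. The mean of the sum is therefore at most $KJ(F_\pi)/(\En\lambda)^r$, which equals $\lambda/4$ by the choice of $\lambda$. Its terms are independent, nonnegative, and bounded. For fixed $\zeta>0$, the Chernoff bound shows that the sum exceeds $(1+\zeta)\lambda/4$ with probability exponentially small in $n$. By the Borel--Cantelli lemma, a.s.
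\[
\log B_\pi\le-\Gamma_\pi/8+(r+1+o(1))\lambda/4=-\Gamma_\pi/8+(c_\pi+o(1))n .
\]

\subsubsection{The other pairs}
Let $W$ be the inner product of $\bal_{\pi'}$ with the $d$ real coordinates of $\mathbf s$ that carry $\bt_k$. A strong sensor contributes half its log-likelihood ratio for $\pi'$ plus a constant. Its factor in~\eqref{eq:CS} is exactly $e^{-G_{\pi'}(\bP_k)/8}$.

For a weak sensor, each entry of $\sqrt\lambda\bA_k\bx_k$ has modulus at most $|\psi_k|$, because no row of $\bA_k$ is longer than $\ba_k$. Its contribution to $W$ is thus $O(|\Lambda_k|+1)$. Under every class, $\Lambda_k$ is Gaussian with bounded mean and variance, so the factor of this sensor is bounded. The noise gives a factor $e^{O(\lambda)}$. With $K_{\mathsf w}$ the number of weak sensors,
\[
\log B_{\pi'}\le-\Gamma_{\pi'}/8+O(n+K_{\mathsf w}).
\]

\subsubsection{The number of weak sensors}
The first $m$ columns of $\bA_k$ form a triangular matrix with diagonal entries $h_{k,1}$. So $\sigma_k>0$ a.s., and the probability of being weak tends to zero. Hoeffding's inequality and the Borel--Cantelli lemma give $K_{\mathsf w}=o(K)$ a.s.

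Now let $T\ge N+m-1$, so that $r=N$. For $\bv\in\mathbb C^m$, the vector $\bA_k^\top\bv$ lists the coefficients of the product of the polynomials with coefficient vectors $\bh_k$ and $\bv$. It is nonzero whenever both vectors are nonzero. By compactness, $\sigma_k\ge b\|\bh_k\|$ for some $b=b(N,m)>0$. The probability of being weak is then $O(\lambda^{-N})=O(n/K)$. The Chernoff bound and the Borel--Cantelli lemma give $K_{\mathsf w}=O(n)$ a.s.

\subsection{Proof of Lemma~\ref{lem:ball}}\label{ap:ball}
All constants here depend only on $\nu$ and $R$. Put $w=\log K$ and $\bu=\sum_k\bu_k$. For $\bt\in\mathbb R^\nu$, let $\chi(\bt)=\E e^{\mathrm i\bt^\top\bu}$, $v_k=\E(\bt^\top\bu_k)^2$, and $v=\sum_kv_k$.

Suppose that $\|\bt\|\le w^{-3}$. Then $v_k=O(w^{-6})$. Splitting according to whether $\|\bu_k\|\le4w$ gives
\[
\E|\bt^\top\bu_k|^3\le4w^{-2}v_k+\E\left[\|\bu_k\|^3\mathbf 1\{\|\bu_k\|>4w\}\right]\le4w^{-2}v_k+O(K^{-2}).
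\]
Expanding the logarithm of the characteristic function of each $\bu_k$, we obtain
\[
\chi(\bt)=\exp(-v/2+z),\qquad|z|=O(w^{-2}v+K^{-1}).
\]
If $v\le w^{3/2}$, then $|z|\le1$ for large $K$, and $\Re\chi(\bt)\ge0$. Otherwise $|\chi(\bt)|\le e^{-v/4}\le e^{-w^{3/2}/4}$. Hence $\Re\chi\ge-e^{-w^{3/2}/4}$ on the whole ball $\|\bt\|\le w^{-3}$. Moreover, $\Re\chi(\bt)\ge1-v/2\ge1/2$ when $\|\bt\|\le b_1K^{-1/2}$, for a constant $b_1>0$.

Now draw $\bt\sim\mathcal N(\mathbf 0,w^{-8}\mathbf I)$. It lies in the smaller ball with probability at least $b_2K^{-\nu/2}$, where $b_2>0$. It lies outside the larger ball with probability $O(e^{-w^2/4})$. Therefore
\[
\E\exp\left(-\frac{\|\bu\|^2}{2w^8}\right)=\E\,\Re\chi(\bt)\ge\frac{b_2}2K^{-\nu/2}-e^{-w^{3/2}/4}-O(e^{-w^2/4}).
\]
The left side is at most $\Pr(\|\bu\|\le w^5)+e^{-w^2/2}$. The three error terms decay faster than every power of $K$, which proves the lemma.

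\subsection{Proof of Lemma~\ref{lem:tilt}}\label{ap:tilt}
Write $\bar s=1-s$. The Gaussian pair $q_1=q_2\propto p_1^sp_2^{\bar s}$ has $\int q_i^2/p_i\le e^G$ and makes the left side of~\eqref{eq:tilt} equal to $s\bar sG/2$. This settles the case where the last term of~\eqref{eq:tilt} is zero. We may thus assume that $|s-1/2|\le\eta$ and $u+\varepsilon\le U$. We take $\eta\le1/(2L)$, so that $s,\bar s\ge1/4$ and $\int_{\cS^c}p_i\ge1/2$.

\subsubsection{Construction}
Let
\[
\alpha_1=\int_{\cS^c}p_1e^{-\psi/(2s)},\qquad\alpha_2=\int_{\cS^c}p_2e^{\psi/(2\bar s)},\qquad\tau=\log(\alpha_2/\alpha_1).
\]
Since $|\psi|\le\sqrt{U/\eta}$ on $\cS^c$, both $\alpha_i$ lie between positive constants that depend only on $\eta$ and $U$. Define $\tilde\psi=\psi$ on $\cS^c$ and $\tilde\psi=2s\bar s(\Lambda+\tau)$ on $\cS$. Put
\[
q_1=p_1e^{-\tilde\psi/(2s)}/Z_1,\qquad q_2=p_2e^{\tilde\psi/(2\bar s)}/Z_2,
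\]
where $Z_1,Z_2$ are the normalizing constants. We have $\alpha_1e^{\bar s\tau}=\alpha_2e^{-s\tau}=\alpha_1^s\alpha_2^{\bar s}$. Hence, on $\cS$,
\[
q_1=q_2=\frac{p_1^sp_2^{\bar s}}{\alpha_1^s\alpha_2^{\bar s}+\int_{\cS}p_1^sp_2^{\bar s}} .
\]
On $\cS^c$, the ratios $q_i/p_i$ are bounded by a constant. As $\int(p_1^sp_2^{\bar s})^2/p_i\le e^G$, condition~\eqref{eq:adm} holds with a uniform $R$. Direct substitution gives
\[
s\KL(q_1\|p_1)+\bar s\KL(q_2\|p_2)=-\frac12\int\tilde\psi\,(q_1-q_2)-s\log Z_1-\bar s\log Z_2 .
\]
Since $q_1=q_2$ on $\cS$, the left side of~\eqref{eq:tilt} equals $-s\log Z_1-\bar s\log Z_2$.

\subsubsection{Comparison with the loss function}
Let $b=\eta^{-1/3}$, and let $\varphi$ be $\tilde\psi$ clipped to $[-b,b]$. For small $\eta$,
\[
\int\varphi^2\bar p\le u+b^2\eta\le u+\varepsilon .
\]
Put $W_1=\E_1e^{-\varphi}$ and $W_2=\E_2e^\varphi$. Then $|\log W_i|\le b$, and $W_i\ge e^{-\sqrt{LU}}$ by~\eqref{eq:jensen}. Since $|1/(2s)-1|\le4\eta$, we have pointwise
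\[
e^{-\tilde\psi/(2s)}\ge e^{-\varphi/(2s)}-e^{-b/2}\ge e^{-4\eta b}e^{-\varphi}-e^{-b/2}.
\]
The same argument applies to the second class, so $Z_i\ge e^{-4\eta b}W_i-e^{-b/2}$ for $i=1,2$. As $\eta\to0$, we have $\eta b\to0$ and $b\to\infty$. Thus $\log Z_i\ge\log W_i-\varepsilon/2$ for small $\eta$, uniformly in all the data. It follows that
\begin{align*}
-s\log Z_1-\bar s\log Z_2&\le-\tfrac12\log(W_1W_2)+2\eta b+\varepsilon/2\\
&\le G/8-F_\pi(\bP,u+\varepsilon)+2\eta b+\varepsilon/2 .
\end{align*}
Finally, $G/8\le s\bar sG/2+\eta^2G/2$, and $G$ is bounded. Choosing $\eta$ with $2\eta b+\eta^2\sup G/2\le\varepsilon/2$ gives~\eqref{eq:tilt}.

\subsection{Proof of Lemma~\ref{lem:unif}}\label{ap:unif}
We may assume that $c=c(\Phi)>0$. Let $\Phi_\zeta(\bP,u)=\Phi(\bP,u+\zeta)$. A monotone function has only countably many discontinuities, so $J(\Phi_\zeta)\uparrow J(\Phi)$ as $\zeta\downarrow0$. Fix $\zeta\in(0,1/2)$ with $J(\Phi_\zeta)>0$.

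Only the ball $\|\bTh\|^2\le4cn$ needs attention. Take a $1/K$-net of this ball with $K^{O(1)}$ points. Almost surely, $\max_k\|\bh_k\|\le\log K$ for all large $K$. Moving $\bTh$ to the nearest net point then changes $\|\bTh\|^2$ and every $\En\|\bTh^H\bh_k\|^2$ by $o(1)$, uniformly. It therefore suffices to bound the objective at net points, with $\Phi_\zeta$ in place of $\Phi$.

Fix a net point with squared singular values $\lambda_1,\dots,\lambda_r$. Then $\|\bTh^H\bh_k\|^2$ is distributed as $\sum_i\lambda_i\xi_i$, where the $\xi_i$ are independent unit exponentials. Put $\lambda_i'=\lambda_i+\zeta n$. By monotonicity of $\Phi_\zeta$, the mean of the sum over $k$ is at least
\begin{align*}
K\,\E\,\Phi_\zeta\Big(\bP_1,\En\sum_i\lambda_i'\xi_i\Big)
&=\frac{K}{\En^r\prod_i\lambda_i'}\int_{\mathbb R_+^r}\E\,\Phi_\zeta\Big(\bP_1,\sum_iy_i\Big)\,e^{-\sum_iy_i/(\En\lambda_i')}\,\mathrm d\mathbf y\\
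&\ge e^{-U/(\En\zeta n)}\,\frac{KJ(\Phi_\zeta)}{\En^r\prod_i\lambda_i'} .
\end{align*}
This is at least a constant times $n$, because $\lambda_i'\le(4c+\zeta)n$ and $K=n^{r+1}$. By the Chernoff bound, the sum falls below $1-\zeta$ times its mean with probability exponentially small in $n$. A union bound and the Borel--Cantelli lemma show that a.s., for large $K$, this happens at no net point. The objective at every net point is then at least
\[
(1-2\zeta)\left[\sum_{i=1}^r\frac{\lambda_i'}4+\frac{KJ(\Phi_\zeta)}{\En^r\prod_i\lambda_i'}\right]-\frac{r\zeta n}4\ \ge\ (1-2\zeta)\,c(\Phi_\zeta)\,n-\frac{r\zeta n}4 .
\]
The last step is the arithmetic--geometric mean inequality for $r+1$ terms. Let $\zeta\downarrow0$ along a sequence.

\subsection{Proof of Proposition~\ref{prop:conv}}\label{ap:conv}
Fix $\pi=\{1,2\}$ and $\varepsilon\in(0,1)$, and take $\eta,R$ from Lemma~\ref{lem:tilt}. Put $w=\log K$. Fix a state with $\max_k\|\bh_k\|\le w$, which a.s.\ holds for all large $K$, and fix any scheme. Let
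\[
\cS_k=\{\bff:\|\bx_k(\bff)\|^2>\En/\eta\}.
\]
By~\eqref{eq:energy} and Markov's inequality, $\int_{\cS_k}\bar p_k\le\eta$. Let $\mathcal Q$ be the set of families $q=\{(q_{1,k},q_{2,k})\}_{k\le K}$ of densities that satisfy~\eqref{eq:adm} with $\cS=\cS_k$ for each $k$. This set is nonempty and convex. For $q\in\mathcal Q$, define
\[
D_i=\sum_k\KL(q_{i,k}\|p_{i,k}),\qquad\bDe=\sum_k\int_{\cS_k^c}\bh_k\bx_k^\top\,(q_{1,k}-q_{2,k}).
\]

\subsubsection{Coupling}
Fix $q\in\mathcal Q$. Independently for each $k$, construct $\bff_k\sim q_{1,k}$ and $\bff_k'\sim q_{2,k}$ as follows. With probability $\int_{\cS_k}q_{1,k}$, draw $\bff_k=\bff_k'$ from the common conditional law on $\cS_k$. Otherwise, draw them independently from their conditional laws on $\cS_k^c$. Large symbols then cancel, and
\[
\|\bx_k(\bff_k)-\bx_k(\bff_k')\|\le2\sqrt{\En/\eta}.
\]
Put
\[
\mathbf X=\sum_k\bh_k\bx_k(\bff_k)^\top,\quad\mathbf X'=\sum_k\bh_k\bx_k(\bff_k')^\top,\quad
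i_{1,k}=\log\frac{q_{1,k}}{p_{1,k}}(\bff_k),\quad i_{2,k}=\log\frac{q_{2,k}}{p_{2,k}}(\bff_k'),
\]
and $I_j=\sum_ki_{j,k}$. Then $\E[\mathbf X-\mathbf X']=\bDe$ and $\E I_j=D_j$.

Let $\phi$ be the density of $\mathbf Z$. The two output densities satisfy
\[
g_1(\mathbf y)\ge\E[e^{-I_1}\phi(\mathbf y-\mathbf X)],\qquad g_2(\mathbf y)\ge\E[e^{-I_2}\phi(\mathbf y-\mathbf X')].
\]
The minimum of two expectations is at least the expectation of the minimum. The minimum of two translates of $\phi$ at distance $x$ has integral $\mathrm{erfc}(x/2)$, which is at least $e^{-(x/2+1)^2}$. Hence
\begin{equation}\label{eq:overlap}
\Omega_\pi\ge\E\exp\left(-\max\{I_1,I_2\}-\left(\tfrac12\|\mathbf X-\mathbf X'\|+1\right)^2\right).
\end{equation}

\subsubsection{Removing the fluctuations}
Consider the independent vectors
\[
\bv_k=\left(w^{-1}\bh_k(\bx_k(\bff_k)-\bx_k(\bff_k'))^\top,\ i_{1,k},\ i_{2,k}\right)\in\mathbb R^{2NT+2}.
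\]
The first block has norm at most $2\sqrt{\En/\eta}$. By~\eqref{eq:adm}, $\E e^{|i_{j,k}|}\le R+1$. The Cauchy--Schwarz inequality gives $\E e^{\|\bv_k\|/2}\le R'\triangleq e^{\sqrt{\En/\eta}}(R+1)$. By Jensen's inequality, $\bu_k=(\bv_k-\E\bv_k)/2$ satisfies $\E e^{\|\bu_k\|}\le R'^2$.

By Lemma~\ref{lem:ball}, for large $K$ and with probability at least $K^{-2NT-2}$,
\[
\|\mathbf X-\mathbf X'-\bDe\|\le2w^6,\qquad I_j\le D_j+2w^5\quad(j=1,2).
\]
Insert this in~\eqref{eq:overlap} and use $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. We obtain
\begin{equation}\label{eq:primal}
-\log\Omega_\pi\le V+O(w^{12}),\qquad V=\inf_{q\in\mathcal Q}\left\{\max\{D_1,D_2\}+\frac{1+\varepsilon}4\|\bDe\|^2\right\}.
\end{equation}
The implied constant and the threshold on $K$ do not depend on the scheme, on $q$, or on the state.

\subsubsection{Duality}
The expression in braces is the maximum over $s\in[0,1]$ and $\bTh\in\mathbb C^{N\times T}$ of
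\[
\mathcal L(q;s,\bTh)=sD_1+(1-s)D_2+\frac12\langle\bTh,\bDe\rangle-\frac{\|\bTh\|^2}{4(1+\varepsilon)} .
\]
The maximizing $\bTh$ is $(1+\varepsilon)\bDe$. As $\bDe$ is bounded on $\mathcal Q$, we may confine $\bTh$ to a compact ball.

We use Fan's minimax theorem~\cite{Fan} in the following form. Let a real function be convex in its first argument on a convex set, and concave and continuous in its second argument on a compact convex set. Then the infimum over the first argument and the maximum over the second may be exchanged. Thus
\[
V=\max_{s,\bTh}\ \inf_{q\in\mathcal Q}\mathcal L(q;s,\bTh).
\]
For fixed $(s,\bTh)$, the infimum separates over the sensors. Let $\psi_k=\langle\bTh,\bh_k\bx_k^\top\rangle$. Since $|\psi_k|\le\|\bTh^H\bh_k\|\,\|\bx_k\|$, this function satisfies the hypotheses of Lemma~\ref{lem:tilt} with $u=\En\|\bTh^H\bh_k\|^2$ and $\cS=\cS_k$. Therefore
\[
\inf_q\mathcal L\le\frac{s(1-s)\Gamma_\pi}2-\frac{\|\bTh\|^2}{4(1+\varepsilon)}-\mathbf 1\{|s-\tfrac12|\le\eta\}\sum_kF_\pi^\varepsilon\left(\bP_k,\En\|\bTh^H\bh_k\|^2\right).
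\]
Treating $|s-1/2|>\eta$ and $|s-1/2|\le\eta$ separately gives
\[
V\le\frac{\Gamma_\pi}8-\min\left\{\frac{\eta^2\Gamma_\pi}2,\ \frac{\Psi_K(F_\pi^\varepsilon)}{1+\varepsilon}\right\}.
\]
The right side does not depend on the scheme. Almost surely, $\Gamma_\pi$ grows linearly in $K$, while $w^{12}=o(n)$ and $n=o(K)$. By~\eqref{eq:primal} and Lemma~\ref{lem:unif}, a.s.
\[
\liminf_{K\to\infty}\ \inf_{\text{schemes}}\ \frac{\log\Omega_\pi+\Gamma_\pi/8}{n}\ge\frac{c(F_\pi^\varepsilon)}{1+\varepsilon}.
\]
As $\varepsilon\downarrow0$, $F_\pi^\varepsilon$ increases to $F_\pi$ at every continuity point in $u$. Hence $c(F_\pi^\varepsilon)\to c_\pi$ by monotone convergence, and the proof is complete.

\subsection{Proof of Main Result~\ref{MR:large}}\label{ap:large}
We use Ball's complex plank theorem~\cite{Ball}. If $\mathbf e_1,\dots,\mathbf e_K$ are unit vectors in a complex Hilbert space and $\theta_k\ge0$ satisfy $\sum_k\theta_k^2=1$, then some unit vector $\bv$ has $|\bv^H\mathbf e_k|\ge\theta_k$ for all $k$.

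Put $\lambda_0=\sum_k\|\bh_k\|^{-2}$, and take $\mathbf e_k=\bh_k/\|\bh_k\|$ and $\theta_k=\lambda_0^{-1/2}/\|\bh_k\|$. This yields a unit beamformer with $|\bv^H\bh_k|^2\ge1/\lambda_0$ for all $k$. By the Chernoff bound and the Borel--Cantelli lemma, a.s.\ $\min_k\|\bh_k\|^2\ge N/2$ for all large $K$. Then $\lambda_0\le2/\omega$.

Let $\lambda=2C_0/\omega$, and let sensor $k$ send $\bt_k/(\sqrt\lambda\,\bv^H\bh_k)$ in the first $m$ slots. This satisfies~\eqref{eq:energy}. From $\sqrt\lambda\,\bv^H\bY$, the server obtains $\sum_k\bt_k$ plus Gaussian noise of variance $\lambda/2$ per real coordinate. This observation is Gaussian with a common covariance under all classes.

For a pair $\pi$, its inner product with $\bal_\pi$ has mean difference $\Gamma_\pi/2$ and variance $\Gamma_\pi/4+\lambda\|\bal_\pi\|^2/2$. The squared Mahalanobis distance of the pair is therefore at least
\[
\frac{\Gamma_\pi^2}{\Gamma_\pi+2\lambda\|\bal_\pi\|^2}\ge\Gamma_\pi-2\lambda\|\bal_\pi\|^2\ge\Gamma-O(1).
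\]
Lemma~\ref{lem:pair} and Proposition~\ref{prop:bench} give $H\le C_1H^\circ$. Finally, $\Gamma\asymp K$ a.s.\ for large $K$.

\subsection{Proofs of Lemma~\ref{lem:limiter} and Main Result~\ref{MR:affine}}\label{ap:affine}
\subsubsection{The soft limiter}
The left side of~\eqref{eq:limiter} decreases in $\psi_\beta$ and the right side increases. So the root is unique, lies between $0$ and $\Lambda/2$, and is odd in $\Lambda$. It satisfies $|\psi_\beta|\le1/\beta$, since $|\sinh(\Lambda/2-\psi_\beta)|\le\cosh(\Lambda/2)$. It is continuous in $\beta$, and tends to $\Lambda/2$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. By dominated convergence, $\int\psi_\beta^2\bar p$ takes every value in $(0,u_0)$.

By symmetry, $\E_1e^{-\psi_\beta}=\E_2e^{\psi_\beta}\triangleq Z$. Since $\bar p=\sqrt{p_1p_2}\cosh(\Lambda/2)$, equation~\eqref{eq:limiter} reads
\[
\tfrac12\left(p_1e^{-\psi_\beta}-p_2e^{\psi_\beta}\right)=\beta\psi_\beta\,\bar p .
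\]
Let $\psi$ be feasible. Jensen's inequality under the densities $p_1e^{-\psi_\beta}/Z$ and $p_2e^{\psi_\beta}/Z$ gives
\[
\frac12\log\left(\E_1e^{-\psi}\,\E_2e^\psi\right)\ge\log Z-\frac\beta Z\int(\psi-\psi_\beta)\psi_\beta\,\bar p\ge\log Z .
\]
The last step is the Cauchy--Schwarz inequality, and it is strict unless $\psi=\psi_\beta$ a.e. This proves Lemma~\ref{lem:limiter}.

\subsubsection{The affine loss function}
Define $F^{\mathsf{aff}}$ by~\eqref{eq:F} with $\psi$ restricted to affine functions. It is zero if $G=0$. For $G>0$, write $\psi=\alpha\Lambda/2+\xi+b$. Here $b$ is a constant, and $\xi$ is a centered Gaussian variable that is independent of $\Lambda$ and has the same variance $v$ under both classes. The objective, including the term $G/8$, equals $(1-\alpha)^2G/8+v/2$. The constraint is $\alpha^2u_0+v+b^2\le u$. Hence
\[
F^{\mathsf{aff}}(\bP,u)=\frac G8\left(1-\sqrt{u/u_0}\right)_+^2,
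\]
and the minimum is attained by $\psi=\min\{1,\sqrt{u/u_0}\}\Lambda/2$. The identity
\[
\int_0^1(1-\sqrt x)^2x^{r-1}\,\mathrm dx=\frac1{r(r+1)(2r+1)}
\]
gives $J(F^{\mathsf{aff}})=J^{\mathsf{aff}}$. For $0<u<u_0$, the affine minimizer is unbounded, so $F<F^{\mathsf{aff}}$ by Lemma~\ref{lem:limiter}. Since $G>0$ with positive probability, $c^{\mathsf{aff}}>c(F)$.

\subsubsection{Matching bounds}
Use the affine minimizer as $\psi_k$ in~\eqref{eq:tx}, with $\lambda=4c^{\mathsf{aff}}n/(r+1)$. All encoders are then affine. The first part of Appendix~\ref{ap:ach}, with $F^{\mathsf{aff}}$ in place of $F_\pi$, gives the upper bound.

Conversely, under any affine scheme, $\bY$ is a real Gaussian vector with a common nonsingular covariance $\boldsymbol\Sigma$ and mean difference $\bv$. Its squared Mahalanobis distance $D$ is at most $\Gamma$, by the data processing inequality for $\KL$. Take $\bTh=\boldsymbol\Sigma^{-1}\bv/2$. Then
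\[
-\frac D8=\frac12\log\left(\E_1e^{-\langle\bTh,\bY\rangle}\,\E_2e^{\langle\bTh,\bY\rangle}\right)
\ge-\frac\Gamma8+\frac{\|\bTh\|^2}4+\sum_kF^{\mathsf{aff}}\left(\bP_k,\En\|\bTh^H\bh_k\|^2\right).
\]
By Lemma~\ref{lem:pair}, $\log H\ge-\Gamma/8+\Psi_K(F^{\mathsf{aff}})-O(\log K)$. Lemma~\ref{lem:unif} gives the lower bound. The claim about $H^{\mathsf{aff}}/H^\star$ follows from Main Result~\ref{MR:fixed}(a).

\end{document}
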